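# The Exact Rate of Convergence of the Optimal Weights Filter for All Search Windows and Patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal pointwise mean square error of the Optimal Weights Filter of Jin, Grama and Liu over a Hölder class is determined up to constant factors, for every size of the search window and of the patch. The result concerns the filter itself, whose weights and average are computed from the same observations. It removes both the sample splitting and the logarithmic factor from the original convergence theorem, and it gives a necessary and sufficient condition for the minimax rate. For large windows, the bound $n^{-\beta/(2\beta+2)}\ln n$ was believed to give the best possible rate. We show that for the original patch size the worst order over such windows is $n^{-\beta/(2\beta+2)}\sqrt{\ln n}$, that larger patches improve it to $(\ln n/n)^{\beta/(2\beta+1)}$, and that no patch size does better.

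*Keywords*: Non-local means, image denoising, optimal weights, exact rate, lower bounds, Stein's formula.

## 1 Introduction

Consider a noisy image
$$Y(x)=f(x)+\varepsilon(x),\qquad x\in\mathbf I=\{1/N,2/N,\dots,1\}^2,\tag{1}$$
with $n=N^2$ pixels. The function $f:[0,1]^2\to\mathbb R_+$ is unknown, and the errors are independent $\mathcal N(0,\sigma^2)$ variables with known $\sigma>0$. The Non-Local Means Filter of Buades, Coll and Morel (2005 [3]) estimates $f(x_0)$ by averaging the pixels of a search window of radius $h$ whose patches, of radius $\eta$, resemble the patch at $x_0$. Building on Sacks and Ylvisaker (1978 [14]), Jin, Grama and Liu (2011 [6]) chose the weights of this average by minimizing an estimated bound on the risk. This is the Optimal Weights Filter.

For an image of Hölder smoothness $\beta$ and $\eta\asymp n^{-1/(2\beta+2)}$, Theorems 4 and 5 of [6] bound the mean square error by
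$$O\big(n^{-\frac{2\beta}{2\beta+2}}\ln n\big)\qquad\text{and}\qquad O\big(n^{-\frac{\beta}{2\beta+2}}\ln n\big).\tag{2}$$
The first bound holds for $h=c_1n^{-1/(2\beta+2)}$ with $c_1$ large enough, and the second for larger windows. Both are proved for a *split* filter, which computes the weights on one half of a checkerboard and the average on the other half.

The filter was studied further by Jin, Grama, Kervrann and Liu (2017 [9]), who report convergence at the usual optimal rate, and by Guo et al. (2024 [4]) for variance-stabilized noise; for these two papers we rely on the published abstracts. Splitting is also used by Jin, Grama and Liu for Poisson noise (2012 [7]) and for Gaussian weights with a tuned window (2012 [8]), where the bound has no logarithm. For images with edges, Non-Local Means with a preset bandwidth was analysed by Arias-Castro, Salmon and Willett (2012 [1]) and by Maleki, Narayan and Baraniuk (2012 [10]). We know of no earlier risk bound for the unsplit Optimal Weights Filter, and of no lower bound for it beyond the general minimax bound.

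We solve two problems left open in [6]. The first is to prove the optimal rate for the filter itself, without splitting and without logarithmic loss. The second is to find the true rate for large windows, where the authors of [6] believed that the second rate in (2) could not be improved. A single formula, valid for all $h$ and $\eta$, answers both.

The main difficulty is the dependence between the weights and the noise. The data-driven bandwidth may be much smaller than the fluctuations of the patch distances, so the weights are close to a hard threshold and have large derivatives. We show that few pixels lie near this threshold, and then apply the second order Stein formula (Stein (1981 [15]), Bellec and Zhang (2021 [2])). The lower bounds use a constant image, a small dip, and a dip placed in a periodic texture.

Several other ingredients have earlier sources. Stein's formula was used to tune Non-Local Means by Van De Ville and Kocher (2009 [16]). Partitioning a dependent sum into independent classes is a classical device, see Janson (2004 [5]). The use of Jensen's inequality in Lemma 9 is the entropy bound for selection bias, see Russo and Zou (2016 [13]). Dissimilar patches accepted by chance also drive the lower bound of [10].

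Section 2 recalls the filter, Section 3 states the results, and Section 4 contains the proofs.

We use the following notation. The Euclidean and Frobenius norms are written $\|\cdot\|$, the supremum norm $\|\cdot\|_\infty$, and the cardinality of a set $|\cdot|$. We put $t^+=\max(t,0)$, and $\asymp$ means equality up to constant factors. The radii $h$ and $\eta$ are positive multiples of $1/N$. The search window and the set of patch offsets are
$$U=\{x\in N^{-1}\mathbb Z^2:\|x-x_0\|_\infty\le h\},\qquad V=\{z\in N^{-1}\mathbb Z^2:\|z\|_\infty\le\eta\},$$
with sizes $M=(2Nh+1)^2\asymp nh^2$ and $m=(2N\eta+1)^2\asymp n\eta^2$. We always assume $U+V\subset\mathbf I$, so that no patch crosses the border.

## 2 Construction of the estimator

Following [6], for $x\in U$ let
$$d(x)=\Big(\frac1m\sum_{z\in V}\big(Y(x+z)-Y(x_0+z)\big)^2\Big)^{1/2},\qquad \rho(x)=\big(d(x)-\sqrt2\sigma\big)^+.\tag{3}$$
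The Optimal Weights Filter is
$$\widehat f_{h,\eta}(x_0)=\sum_{x\in U}w(x)Y(x),\qquad w=\arg\min_v\big\{(v\cdot\rho)^2+\sigma^2\|v\|^2\big\},\tag{4}$$
where $v$ ranges over the probability vectors on $U$.

Let $g$ be the minimum in (4) and let $\lambda=w\cdot\rho$. The Karush–Kuhn–Tucker conditions give $\sigma^2w=(t-\lambda\rho)^+$ for some number $t$. Taking the scalar product with $w$ shows that $t=g$. Therefore
$$\sigma^2w(x)=(g-\lambda\rho(x))^+,\qquad \lambda^2\le g,\qquad g\ge\sigma^2/M.\tag{5}$$
If $\lambda=0$, then $w$ is uniform and $\rho\equiv0$. Otherwise $a=g/\lambda$ satisfies $\sum_x\rho(x)(a-\rho(x))^+=\sigma^2$, and $w$ is given by the triangular kernel with bandwidth $a$, as in Theorem 1 of [6].

## 3 Main results

Let $0<\beta\le1$ and $L>0$. Denote by $\mathcal H(\beta,L)$ the class of images such that
$$|f(x)-f(y)|\le L\|x-y\|_\infty^\beta,\qquad x,y\in[0,1]^2.\tag{6}$$
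(For $\beta>1$ only constants satisfy this condition.) The maximal risk of the filter is
$$\mathcal R_n(h,\eta)=\sup_{f\in\mathcal H(\beta,L)}\mathbb E\big(\widehat f_{h,\eta}(x_0)-f(x_0)\big)^2.$$
Define
$$b=n^{-\frac{\beta}{2\beta+1}},\qquad l=\ln(e+mh^{4\beta}),\qquad \tau=b+\sqrt{l/m},\tag{7}$$
$$\Psi=\frac1M+\frac1m+\Psi_0,\qquad \Psi_0=\min\Big\{h^{2\beta},\ \tau+(\eta^2\tau)^{\frac{\beta}{\beta+1}}\Big\}.\tag{8}$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\beta$, $L$ and $\sigma$.

**Theorem 1.** *For all $N$, $x_0$, $h$ and $\eta$,*
$$\mathcal R_n(h,\eta)\le C\,\Psi.$$
*The bound holds for every image satisfying (6) on $U+V$.*

The next theorem shows that nothing in (8) can be improved, including the logarithm.

**Theorem 2.** *For all $N$, $x_0$, $h$ and $\eta$,*
$$\mathcal R_n(h,\eta)\ge c\,\Psi.$$

The proofs, in Sections 4.1 and 4.2, explain each term. The term $1/M$ is the variance of an average, and $1/m$ comes from the noise at $x_0$, which enters the estimate through the weights. As Lemma 12 of [6] already shows, $\rho$ behaves like a *squared* difference of brightness. The automatic bandwidth therefore tolerates squared differences of order $b$, while chance matches admit those of order $\sqrt{l/m}$. The last term accounts for small details that are diluted in a large patch.

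**Corollary 3.** *Let $n\to\infty$, let $x_0$ be a pixel nearest to the centre of the image, and let $h\le1/4$.*

*(i) The minimax rate $\mathcal R_n(h,\eta)=O(n^{-\frac{2\beta}{2\beta+2}})$ is attained if and only if $h\asymp n^{-\frac1{2\beta+2}}$ and $\eta/h$ is bounded away from zero.*

*(ii) If $\eta\asymp n^{-\frac1{2\beta+2}}$ and $h\asymp n^{-\alpha}$, then*
$$\mathcal R_n(h,\eta)\asymp\begin{cases}n^{-2\alpha\beta},&\frac1{4\beta+4}\le\alpha\le\frac1{2\beta+2},\\[2pt] n^{-\frac{\beta}{2\beta+2}}\sqrt{\ln n},&0\le\alpha<\frac1{4\beta+4}.\end{cases}$$

*(iii) If $\eta\asymp(\ln n/n)^{\frac1{4\beta+2}}$, then $\mathcal R_n(h,\eta)=O\big((\ln n/n)^{\frac{\beta}{2\beta+1}}\big)$ uniformly in $h\ge n^{-\frac1{2\beta+2}}$. Moreover, if $h\asymp n^{-\alpha}$ with $0\le\alpha<\frac1{4\beta+2}$, then*
$$\min_\eta\mathcal R_n(h,\eta)\asymp\Big(\frac{\ln n}{n}\Big)^{\frac{\beta}{2\beta+1}}.$$

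The exponent conjectured in [6] is thus correct for the patch size used there when $\alpha\le1/(4\beta+4)$, but it is not the best exponent of the filter. For Lipschitz images and large windows, the bound $n^{-1/4}\ln n$ becomes $(\ln n/n)^{1/3}$. Part (i) also shows that, whatever the patch size, the filter does not share the adaptivity of the oracle in Theorem 3 of [6], which is rate optimal for all large windows.

When the patch is larger in order than a moderate window, we also obtain the constant.

**Theorem 4.** *If $M\to\infty$, $h=o(\eta)$ and $h=o(n^{-1/(4\beta+2)})$, then*
$$\mathcal R_n(h,\eta)=(1+o(1))\Big(\frac{4L^2h^{2\beta}}{(\beta+2)^2}+\frac{\sigma^2}{4nh^2}\Big).$$

**Remark 5.** Theorem 1 also holds for the split filter of [6], in which $U-x_0$ is restricted to the points $(i,j)/N$ with $i+j$ even, and $V$ to those with $i+j$ odd. Hence both bounds in (2) are improved for that estimator too.

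## 4 Proofs of the main results

By scaling and translation we take $\sigma=1$ and $x_0=0$. Adding a constant to $f$ does not change the error, so we drop the condition $f\ge0$ and assume $f(0)=0$. The error is then
$$\widehat f_{h,\eta}(0)=w\cdot f+Z,\qquad Z=w\cdot\varepsilon.$$
We write $w(S)=\sum_{x\in S}w(x)$.

The letter $\Gamma$ denotes a random variable, not the same at each occurrence, such that $\Gamma\ge1$ and $\mathbb E\Gamma^k\le C_k$ for every $k$. The constants $C_k$ do not depend on $f$, $N$, $h$, $\eta$, or on any pixel that indexes the variable. This property is preserved by sums and products of boundedly many terms, by averages, and by conditional expectations.

The square $\{\|x\|_\infty\le t\}$ contains at least $nt^2$ lattice points. If $t\ge1/N$, any translate of it contains at most $9nt^2$. With $r=n^{-1/(4\beta+2)}$ we have
$$r^{2\beta}=b,\qquad nr^2=b^{-2},\qquad \Psi\ge cn^{-\frac{2\beta}{2\beta+2}}.\tag{9}$$

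### 4.1 Proof of Theorem 1

Let
$$\Delta^2(x)=\Delta_f^2(x)=\frac1m\sum_{z\in V}(f(x+z)-f(z))^2,\qquad \Delta_*=\max_{x\in U}\Delta(x).$$
Since $\Delta(x)\le L\|x\|_\infty^\beta\le L$, the quantity $\mu(x)=\sqrt{2+\Delta^2(x)}-\sqrt2$ satisfies $\mu(x)\asymp\Delta^2(x)$.

For $x\ne0$, the variable $d(x)$ is a $2/\sqrt m$-Lipschitz function of $\varepsilon$, and $\mathbb Ed^2(x)=2+\Delta^2(x)$. Put $\xi(x)=\sqrt m\,|d(x)-\sqrt{2+\Delta^2(x)}|$ and $\xi(0)=0$. Gaussian concentration gives an absolute constant $C_0$ such that
$$|\rho(x)-\mu(x)|\le\xi(x)/\sqrt m,\qquad \mathbb E\exp(\xi^2(x)/C_0)\le2.\tag{10}$$
Testing (4) with the uniform weights on $U$, and with those on $\{\|x\|_\infty\le\min(h,r)\}$, we obtain
$$g\le\Gamma\gamma,\qquad\text{where}\quad\gamma=\frac1m+\frac1M+\min(b^2,\Delta_*^4).\tag{11}$$

The first lemma controls the lower tail of a noncentral chi distribution.

**Lemma 6.** *Let $y=\theta+\zeta$, where $\theta\in\mathbb R^V$ and $\zeta$ is standard Gaussian. Put $\kappa^2=m+\|\theta\|^2$, $E_s=\{\|y\|\le s\sqrt m\}$, $F(s)=\mathbb P(E_s)$ and $\widetilde F(s)=\mathbb E[(1+|y_0|)\mathbf 1_{E_s}]$. Then, for $s\ge1$,*
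$$\Big|\frac{d}{ds}\sqrt{\ln(1/F(s))}\Big|\le\kappa,\tag{12}$$
$$\widetilde F(s)+\widetilde F'(s)/\kappa\le C(1+|\theta_0|)\,F(s)\ln(e/F(s)).\tag{13}$$

**Proof.** Let $W=m-\|\zeta\|^2-\theta\cdot\zeta$. Substituting $y=su$ in the Gaussian integral and differentiating in $s$ gives
$$s\frac d{ds}\mathbb E\big[|y_0|^j\mathbf 1_{E_s}\big]=\mathbb E\big[|y_0|^j(W+j)\mathbf 1_{E_s}\big],\qquad j=0,1.$$
For $t\ge0$,
$$\ln\mathbb Ee^{tW}=tm-\frac m2\ln(1+2t)+\frac{t^2\|\theta\|^2}{2(1+2t)}\le t^2\kappa^2.$$
By Jensen's inequality, $t\,\mathbb E[W\mid E_s]\le t^2\kappa^2+\ln(1/F)$. Optimizing in $t$ yields $sF'/F\le2\kappa\sqrt{\ln(1/F)}$, which proves (12).

The variable $X=(1+|\zeta_0|)(1+W^+/\kappa)$ is a product of two sub-Gaussian variables, so $\mathbb Ee^{X/C}\le2$ for an absolute $C$. Jensen's inequality gives $\mathbb E[X\mid E_s]\le C\ln(2/F)$. Both $\widetilde F$ and $\widetilde F'/\kappa$ are at most $(1+|\theta_0|)\mathbb E[X\mathbf 1_{E_s}]$, and (13) follows. ∎

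Let $\mathcal F$ be generated by $\varepsilon_V=(\varepsilon(z))_{z\in V}$, and let $U^\circ=\{x\in U:\|x\|_\infty>2\eta\}$. Note that $|U\setminus U^\circ|\le4m$. For $x\in U^\circ$ the sets $x+V$ and $V$ are disjoint. Given $\mathcal F$, Lemma 6 therefore applies to $y_z=Y(x+z)-Y(z)$, with $\theta_z=f(x+z)-Y(z)$. Simultaneously for all these $x$, we have $|\theta_0|\le L+|\varepsilon(0)|\le\Gamma$ and $\kappa\le(1+L)\sqrt m+\|\varepsilon_V\|\le\Gamma\sqrt m$.

For $t\ge0$ put $F_x(t)=\mathbb P(\rho(x)\le t\mid\mathcal F)$ and
$$Q(t)=\sum_{x\in U^\circ}\mathbf 1\{\rho(x)\le t\},\qquad T(t)=\sum_{x\in U^\circ}\big(1+|Y(x)-Y(0)|\big)\mathbf 1\{0<\rho(x)<t\}.$$
A bar denotes conditional expectation given $\mathcal F$ at a fixed $t$. A random argument is substituted afterwards.

**Lemma 7.** *For $x\in U^\circ$, let $X_x$ be a function of the noise on $V\cup(x+V)$, with $0\le X_x\le1+|Y(x)-Y(0)|$. Let $S(t)$ be either $\sum_{U^\circ}X_x\mathbf 1\{\rho(x)\le t\}$ or $\sum_{U^\circ}X_x\mathbf 1\{0<\rho(x)<t\}$. For each $\delta\in(0,1)$,*
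$$|S(t)-\overline S(t)|\le\delta\,\overline S(t)+m\Gamma\ln(e+M/m)\qquad\text{for all }t\ge0,\tag{14}$$
*where $\Gamma$ does not depend on $t$ and its moment bounds may depend on $\delta$. If all $X_x\le1$, the logarithm can be omitted.*

**Proof.** Suppose first that $X_x\le1$. Partition $U^\circ$ into its $m$ classes modulo $(2\eta+1/N)\mathbb Z^2$, and let $S_1$ be the sum over one class. The patches in a class are disjoint, so the terms of $S_1$ are independent given $\mathcal F$. For $u\ge0$, Bernstein's inequality gives
$$\mathbb P\big(|S_1(t)-\overline S_1(t)|>\delta\overline S_1(t)+u\mid\mathcal F\big)\le2\exp\big(-\delta^2(\overline S_1(t)+u)/3\big).$$
The function $\overline S_1$ is continuous and nondecreasing. Choose points $t_0=0,t_1,\dots$ with $\overline S_1(t_j)=\overline S_1(0)+j$ for as long as possible, and add the point $\infty$. A union bound over these points, and monotonicity between them, show that
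$$\mathbb P\Big(\sup_t\big(|S_1(t)-\overline S_1(t)|-\delta\overline S_1(t)\big)>u+2\Big)\le C_\delta e^{-\delta^2u/3}.$$
Summing over the $m$ classes proves the bounded case.

In general, put $k=\ln(e+M/m)$ and $K=1+L+|\varepsilon(0)|+k$. Then $K$ is $\mathcal F$-measurable and $K\le\Gamma k$. Apply the bounded case to $\min(X_x,K)/K$. The remainder satisfies $\sum(X_x-K)^+\le\sum e^{|\varepsilon(x)|-k}\le m\Gamma$, and its conditional expectation has a bound of the same form. ∎

Define
$$H(t)=m+\overline Q(t),\qquad \Lambda=\ln\big(e+M/H(0)\big).$$
Lemma 7 with $\delta=1/2$ gives
$$H(t)\le2Q(t)+m\Gamma\qquad\text{for all }t\ge0.\tag{15}$$
The next lemma says that the weights are spread over many pixels.

**Lemma 8.** *We have*
$$\Lambda\le\Gamma\min\{l,\ 1+m\Delta_*^4\},\tag{16}$$
$$gH(0)\le\Gamma m\gamma,\qquad Mg\le\Gamma e^\Lambda\min(m,M)\gamma\le\Gamma e^\Lambda(2+mb^2).\tag{17}$$

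**Proof.** For $x\in U^\circ$ let $t_x=2\mathbb E[\rho(x)\mid\mathcal F]$. Markov's inequality gives $F_x(t_x)\ge1/2$, so $\sqrt{\ln(1/F_x(0))}\le1+\kappa t_x$ by (12). Together with (10), this yields
$$\ln(1/F_x(0))\le\Gamma_x\big(1+m\Delta^4(x)\big).\tag{18}$$
For $x\in U\setminus U^\circ$ set $F_x(0)=1/4$. Then $H(0)\ge\sum_UF_x(0)$. By Jensen's inequality, for every deterministic nonempty $S\subset U$,
$$H(0)\ge|S|\exp\big(-\Gamma(1+m\max_S\Delta^4)\big).$$
The choice $S=U$ gives the second bound in (16). For the first, take $S=\{x\in U:\|x\|_\infty\le m^{-1/(4\beta)}\}$. Then $m\max_S\Delta^4\le L^4$ and $\ln(M/|S|)\le Cl$.

Every pixel with $\rho(x)=0$ has weight $g$, so $gQ(0)\le1$. The first bound in (17) now follows from (15) and (11). It implies the second when $m\le M$, since $M\le e^\Lambda H(0)$. When $m>M$, use (11) directly. ∎

We can now bound the part of the error due to the image.

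**Lemma 9.** *We have*
$$\mathbb E\sum_{x\in U}w(x)\Delta^2(x)\le C\tau,\qquad \mathbb E(w\cdot f)^2\le C\Psi_0.\tag{19}$$

**Proof.** If $h\le r$, the first bound follows from $\Delta_*^2\le L^2b$. Let $h>r$. Then $\mathbb E\lambda\le C\sqrt\gamma\le C\tau$, and (10) gives $w\cdot\mu\le\lambda+w\cdot\xi/\sqrt m$. By Jensen's inequality and $w\le g$,
$$\frac{(w\cdot\xi)^2}{C_0}\le\ln\sum_xw(x)e^{\xi^2(x)/C_0}\le\ln(Mg)+\ln\Big(\frac1M\sum_xe^{\xi^2(x)/C_0}\Big).$$
Lemma 8 and (10) give $\mathbb E(w\cdot\xi)^2\le C(l+mb^2)\le Cm\tau^2$. This proves the first bound.

For $z\in V$ with $\|z\|_\infty\le(|f(x)|/4L)^{1/\beta}$, we have $|f(x+z)-f(z)|\ge|f(x)|/2$. Counting these points gives
$$\Delta^2(x)\ge cf^2(x)\min\{1,|f(x)|^{2/\beta}/\eta^2\},$$
and therefore
$$f^2(x)\le C\Delta^2(x)+C\big(\eta^2\Delta^2(x)\big)^{\frac\beta{\beta+1}}.\tag{20}$$
By concavity and the first bound,
$$\mathbb E(w\cdot f)^2\le\mathbb E\sum_xw(x)f^2(x)\le C\big(\tau+(\eta^2\tau)^{\frac\beta{\beta+1}}\big).$$
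Since also $|w\cdot f|\le Lh^\beta$, the lemma follows. ∎

To treat $Z$, we differentiate the weights. Let $J$ be the Jacobian matrix of $w$ with respect to $(\varepsilon(y))_{y\in U+V}$, and let $\operatorname{div}w=\sum_{x\in U}J_{xx}$. Put
$$B=\{x:w(x)>0,\ \rho(x)>0\},\qquad \omega=\min(1,g|B|),\qquad \psi_x=\frac{Y(x)-Y(0)}{d(x)}.$$

**Lemma 10.** *The map $\varepsilon\mapsto w$ is locally Lipschitz, and its derivative has polynomial growth. Almost surely,*
$$\|J\|\le2\lambda\sqrt{|B|/m}+3/\sqrt m,\tag{21}$$
$$\Big|\operatorname{div}w+\frac\lambda m\sum_{x\in B\cap U^\circ}\psi_x\Big|\le\lambda\Gamma+\frac{3\omega}{\sqrt m}.\tag{22}$$

**Proof.** Let $w,w'$ be the minimizers for $\rho,\rho'$. Adding their variational inequalities gives $\|w-w'\|\le\|(\rho\rho^\top-\rho'\rho'^\top)w'\|$. Since $\rho$ is Lipschitz in $\varepsilon$, the first assertion follows.

Work at a point where $w$ and $\rho$ are differentiable, and let $G$ be the Jacobian matrix of $\rho$. A nonnegative function has zero gradient where it vanishes. Hence the rows of $J$ outside $A=\{w>0\}$ vanish, and so do the rows of $G$ with $\rho(x)=0$. The other rows of $G$ are
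$$\frac1{m\,d(x)}\sum_{z\in V}\big(Y(x+z)-Y(z)\big)(e_{x+z}-e_z)^\top,$$
where the $e_y$ are the coordinate vectors. Each row has Euclidean norm at most $2/\sqrt m$ and $\ell^1$ norm at most $2$.

Let $\pi$ be the uniform probability on $A$. Let $P=\operatorname{diag}(\mathbf 1_A)-\mathbf 1_A\pi^\top$, the orthogonal projection onto the vectors supported by $A$ with zero sum, and put $q=P\rho$. By (5), $w=\pi-\lambda q$ and $\pi\le g$. Since $PJ=J$, differentiating (5) on $A$ and the identity $\lambda=w\cdot\rho$ gives
$$J=-q\nabla\lambda^\top-\lambda PG,\qquad \nabla\lambda=G^\top w+J^\top\rho.$$
Solving for $\nabla\lambda$, we find
$$J=-\lambda PG-\frac{q}{1+\|q\|^2}(2w-\pi)^\top G.$$
The last matrix has rank at most one. Its norm, and hence its contribution to the divergence, is at most $m^{-1/2}\sum_B(2w+\pi)\le3\omega/\sqrt m$. As $\|PG\|\le2\sqrt{|B|/m}$, we obtain (21).

Next, $\sum_x(PG)_{xx}=\sum_BG_{xx}-\pi^\top G\mathbf 1_A$, and $|\pi^\top G\mathbf 1_A|\le2$. For $x\in B$ we have $d(x)>1$ and
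$$G_{xx}=\frac{\psi_x}m-\mathbf 1\{x\in V\}\frac{Y(2x)-Y(x)}{m\,d(x)}.$$
Since $|U\setminus U^\circ|\le4m$, it follows that $\sum_{B\setminus U^\circ}|G_{xx}|\le\Gamma$. This proves (22). ∎

The following bound on the pixels near the threshold is the main step. It requires no lower bound on the bandwidth.

**Lemma 11.** *On the event $\{\lambda>0\}$,*
$$\frac\lambda m\big(\overline T(a)+T(a)+|B|\big)\le\Gamma\Lambda^2\sqrt\gamma.\tag{23}$$

**Proof.** By concavity, $u\ln(e/u)\le\Lambda u+e^{-\Lambda}$ for $u>0$. Hence
$$\sum_{x\in U^\circ}F_x(t)\ln(e/F_x(t))\le2\Lambda H(t).$$
By (13), there is a variable $\nu=\Gamma\Lambda\sqrt m$ such that, for all $t>0$,
$$\overline T(t)\le\Gamma\Lambda H(t),\qquad H'(t)\le\overline T'(t)\le\nu H(t).$$
Moreover, since $w=\lambda(a-\rho)^+$,
$$\lambda\int_0^aQ(t)\,dt=w(U^\circ)\le1.$$

If $a\le1/\nu$, then $\overline T(0)=0$ and (15) give
$$\lambda\overline T(a)\le\lambda\nu\int_0^a(2Q(t)+m\Gamma)\,dt\le2\nu+\lambda m\Gamma.$$
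If $a>1/\nu$, put $t=a-1/\nu$. Then $H(a)\le eH(t)$, and $\lambda Q(t)\le\nu$ because $Q$ is nondecreasing. So (15) gives
$$\lambda\overline T(a)\le\Gamma\Lambda\lambda H(t)\le\Gamma\Lambda(\nu+\lambda m).$$
Since $\lambda+m^{-1/2}\le\Gamma\sqrt\gamma$, the bound for $\overline T(a)$ holds in both cases.

By Lemma 7, $T(a)\le2\overline T(a)+m\Gamma\ln(e+M/m)$. With $v=H(0)/m\ge1$, we have $\ln(e+M/m)\le\Lambda+\ln v\le2\Lambda\sqrt v$. Hence (17) gives
$$\lambda\ln(e+M/m)\le2\Lambda\sqrt{gv}\le\Gamma\Lambda\sqrt\gamma.$$
This proves the bound for $T(a)$. Finally, $|B|\le4m+T(a)$. ∎

**Proof of Theorem 1.** We use the following result [2, (1.1), Theorem 2.1(iii) and (2.6)]. Let $\varepsilon$ be standard Gaussian, and let $\Phi$ be a weakly differentiable vector field with $\mathbb E(\|\Phi\|^2+\|\nabla\Phi\|^2)<\infty$. Then $\varepsilon\cdot\Phi-\operatorname{div}\Phi$ has mean zero, and
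$$\mathbb E(\varepsilon\cdot\Phi-\operatorname{div}\Phi)^2\le\mathbb E\|\Phi\|^2+\mathbb E\|\nabla\Phi\|^2.\tag{24}$$
Apply it to $w$, extended by zero outside $U$. If $\lambda=0$, then $B$ is empty. So, in all cases, Lemmas 10 and 11 and (11) give
$$\|w\|^2+\|J\|^2+(\operatorname{div}w)^2\le\Gamma\Lambda^4\gamma.$$
We have $\Lambda^4\le\ln^4(e+M/m)\le C(1+M/m)$, and also $\Lambda\le\Gamma l$. Therefore
$$\mathbb EZ^2\le C\big(1/M+l^4/m+l^4b^2\big).$$
If $mh^{4\beta}\le1$, then $l\le2$. Otherwise $\Psi\ge m^{-1/2}$, and $l^4/m\le\ln^4(e+m)\,m^{-1/2}\Psi$. By (9) and $m\le n$, we also have $l^4b^2\le Cn^{-c}\Psi$. Thus
$$\mathbb EZ^2\le C(1/M+1/m)+Cm^{-c}\Psi.\tag{25}$$
Together with (19), this proves the theorem. ∎

### 4.2 Proof of Theorem 2

Let $u$ denote the uniform probability vector on $U$.

**Lemma 12.** *If $h\le2\eta$, then*
$$\mathbb E\|w-u\|^2+\mathbb E\big((w-u)\cdot\varepsilon\big)^2\le C(1/m+\Delta_*^4).$$

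**Proof.** By optimality and (10),
$$\lambda^2+\|w-u\|^2=g-1/M\le(u\cdot\rho)^2\le\Gamma(1/m+\Delta_*^4).$$
Here $U^\circ$ is empty and $|B|\le4m$. Lemma 10 gives $\|J\|+|\operatorname{div}w|\le\Gamma(\lambda+m^{-1/2})$. Apply (24) to $w-u$. ∎

The first two terms of $\Psi$ are already present for a constant image.

**Lemma 13.** *If $f=0$, then $\mathbb EZ^2\ge c(1/M+1/m)$.*

**Proof.** Suppose that $\mathbb EZ^2=o(1/M+1/m)$ along some sequence of parameters. We may assume that $M/m$ converges in $[0,\infty]$.

If the limit is $0$, Lemma 12 gives $M\,\mathbb EZ^2\to1$, a contradiction.

If the limit is positive and finite, let $\varepsilon_*$ be the average of the noise on $U+V$. Then $Z-\varepsilon_*$ is a function of the residuals $\varepsilon(y)-\varepsilon_*$, so it is independent of $\varepsilon_*$. Hence $\mathbb EZ^2\ge1/|U+V|\ge1/(4\max(M,m))$, again a contradiction.

It remains to treat $M/m\to\infty$. We may assume that $m$ is constant or tends to infinity. We shall show that $Z$ is correlated with $\varepsilon(0)$. Since $\Delta_*=0$, we have $\gamma\le2/m$ and $\Lambda\le\Gamma$. Lemmas 8, 10 and 11 give
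$$\lambda^2\le g=O_P(1/M),\qquad \lambda\big(\overline T(a)+|B|\big)\le\Gamma\sqrt m,\qquad |\operatorname{div}w|\le\Gamma/\sqrt m,\tag{26}$$
the middle bound being on $\{\lambda>0\}$. All $x\in U^\circ$ have the same vector $\theta=-\varepsilon_V$ and the same function $F_x$, which we now call $F$.

*Step 1: $a\sqrt m\to0$ in probability.* For fixed $v>0$ put $p_v=F(2v/\sqrt m)-F(v/\sqrt m)$. We claim that $1/p_v=O_P(1)$. If $m$ is constant, then $p_v$ is positive and has a fixed law. If $m\to\infty$, write
$$\sqrt m\,(d^2(x)-2)=\frac{\|\theta\|^2-m}{\sqrt m}+\frac{\|\zeta\|^2-m+2\theta\cdot\zeta}{\sqrt m},$$
where $\zeta$ is the noise on $x+V$. The first term is $\mathcal F$-measurable and $O_P(1)$. The conditional law of the second tends to $\mathcal N(0,6)$ in probability. The event defining $p_v$ asks that their sum lie in an interval tending to $(2\sqrt2v,4\sqrt2v]$, and the claim follows.

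By Lemma 7 with $\delta$ arbitrarily small, the number of $x\in U^\circ$ with $v<\sqrt m\rho(x)\le2v$ is $M(p_v+o_P(1))$. In particular $\mathbb P(\lambda>0)\to1$. On the event $\{\lambda>0,\ a\sqrt m\ge3v\}$,
$$1=\sum_x\rho(x)(a-\rho(x))^+\ge v^2\frac Mm\,(p_v+o_P(1)).$$
The right side tends to infinity in probability, so the probability of this event tends to zero.

*Step 2: the leading term of the divergence.* By (26) and Step 1, $\omega\le a\lambda|B|=o_P(1)$. Also $\lambda\ln(e+M/m)=o_P(m^{-1/2})$. Let
$$S(t)=\sum_{x\in U^\circ}\psi_x\mathbf 1\{0<\rho(x)<t\}.$$
Apply Lemma 7 to the positive and negative parts of $\psi_x\mathbf 1\{\rho(x)>0\}$. For each $\delta\in(0,1)$,
$$\frac\lambda m|S(a)-\overline S(a)|\le\delta\frac\lambda m\overline T(a)+o_P(m^{-1/2}).$$
Since $\delta$ is arbitrary, (22) and (26) imply
$$\sqrt m\operatorname{div}w=-\lambda\overline S(a)/\sqrt m+o_P(1).\tag{27}$$

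*Step 3: the sign and size of this term.* Given $\mathcal F$ and $d(x)=s\ge1$, the direction of $\theta+\zeta$ has the von Mises–Fisher law with concentration $k=s\sqrt m\|\theta\|$. Its mean is $(I_{m/2}(k)/I_{m/2-1}(k))\,\theta/\|\theta\|$, where the $I_j$ are the modified Bessel functions [11, Section 9.3]. The ratio is at least $k/(m+k)$, because $I_{m/2-1}=(m/k)I_{m/2}+I_{m/2+1}$ and $I_{m/2+1}\le I_{m/2}$. As $\psi_x/\sqrt m$ is the central coordinate of this direction,
$$-\varepsilon(0)\,\mathbb E[\psi_x\mid\mathcal F,\ d(x)=s]\ge\frac{\varepsilon(0)^2}{1+\|\theta\|/\sqrt m}.$$

Marginals of log-concave functions are log-concave [12], so $F$ is log-concave. For $0<t\le1/\sqrt m$ this gives
$$\frac{F'(t)}{F(t)}\ge\sqrt m\,\ln\frac{F(2/\sqrt m)}{F(1/\sqrt m)}\ge\sqrt m\,p_1.$$
Integrate over $(0,a)$, and use Step 1, (27) and $\lambda a=g\ge1/M$. We obtain
$$\sqrt m\,\varepsilon(0)\operatorname{div}w\ge\frac{|U^\circ|}M\,\frac{\varepsilon(0)^2\,p_1F(0)}{1+\|\theta\|/\sqrt m}+o_P(1).$$
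By Step 1 and (18), the first term on the right is positive and its reciprocal is $O_P(1)$. The left side is uniformly integrable by (26). Its expectation therefore has a positive lower limit.

Stein's formula for the field $\varepsilon(0)w$ gives
$$\mathbb E[\varepsilon(0)Z]=\mathbb Ew(0)+\mathbb E[\varepsilon(0)\operatorname{div}w].$$
By the Cauchy–Schwarz inequality, $\liminf m\,\mathbb EZ^2>0$. This is the required contradiction. ∎

**Proof of Theorem 2.** Suppose that $\mathcal R_n(h,\eta)=o(\Psi)$ along a sequence of parameters. Lemma 13 gives $1/M+1/m=o(\Psi)$. Since $\Psi$ is bounded, $m\to\infty$ and $\Psi\sim\Psi_0$. By (25), $\mathbb EZ^2=o(\Psi_0)$ uniformly in $f$. Therefore
$$\sup_f\mathbb E(w\cdot f)^2=o(\Psi_0).\tag{28}$$
We construct images that contradict (28). All statements below hold sufficiently far along the sequence.

Fix $\delta\in(0,1/4]$, to be chosen later, and define the dip
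$$f_1(x)=\tfrac L2\min(\|x\|_\infty,s)^\beta,\qquad s^{2\beta}=\delta\Psi_0.$$
Its Hölder constant is at most $L/2$. We have $s\le h/2$, and $Ns\to\infty$ by (9). The function $f_1$ is constant outside $D=\{x\in U:\|x\|_\infty<s\}$ on the lattice, so
$$\Delta_{f_1}^2(x)\le Cs^{2\beta}\min(1,s^2/\eta^2)\le C\delta\tau.\tag{29}$$
The last inequality holds because either $s^{2\beta}\le2\delta\tau$ or $s^{2\beta}\le2\delta(\eta^2\tau)^{\beta/(\beta+1)}$. Moreover,
$$w(D)\le9ns^2g\le9(s/h)^{2\beta}Mg=9\delta\,\frac{\Psi_0}{h^{2\beta}}\,Mg.\tag{30}$$
When $w(D)\le1/2$, we have $w\cdot f_1\ge Ls^\beta/4$. For $f=f_1$, it thus suffices to show that $\mathbb P(w(D)\le1/2)\ge1/2$ for some fixed $\delta$.

After passing to a subsequence, one of three cases occurs. In the first two, constants and moment bounds may depend on the bound assumed in that case, but not on $\delta$.

*Case 1: $mb^2/l$ is bounded.* Take $f=f_1$. Here $\tau\le C\sqrt{l/m}$. By (9), $\eta^2\le m/n=mb^2r^2$, so
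$$\eta^{2\beta}\le(mb^2)^{\beta+1/2}m^{-1/2}\le Cl^{3/2}m^{-1/2}.$$
Since $(\eta^2\tau)^{\beta/(\beta+1)}\le\max(\tau,\eta^{2\beta})$, it follows that
$$\Psi_0/h^{2\beta}\le\min\{1,\ Cl^{3/2}(mh^{4\beta})^{-1/2}\}\le Cl^{3/2}e^{-l/2}.$$
By (29), $m\Delta_*^4\le C\delta^2l$. Lemma 8 and (30) now give
$$w(D)\le\delta\,l^{5/2}\exp\big(-l/2+\Gamma(1+\delta^2l)\big).$$
Choose $C_1$, independent of $\delta$, such that $\mathbb P(\Gamma\le C_1)\ge1/2$. On this event, and if $C_1\delta^2\le1/4$, the right side is at most $\delta e^{C_1}\sup_{t\ge1}t^{5/2}e^{-t/4}$. This is at most $1/2$ for small $\delta$.

*Case 2: $mb^2/l\to\infty$ and $h/r$ is bounded.* Take $f=f_1$ again. Here $Mb^2\le9(h/r)^2$ is bounded, so $M\le m$ and $Mg\le\Gamma$ by (11). Then (30) gives $w(D)\le\delta\Gamma$, and a small $\delta$ suffices.

*Case 3: $mb^2/l\to\infty$ and $h/r\to\infty$.* Now $\tau\sim b$, $\eta/r\to\infty$ and $\Psi_0/b\to\infty$. We add a texture which forces the bandwidth to be at least of order $b$, and which repeats itself at $x^*=(h,0)$.

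Fix a large $K$, and put $p=\lfloor h/(Kr)\rfloor$ and $R=h/p$. Then $Kr\le R\le2Kr$. Tile the plane by the cells $\mathbf C_j=R(j+[0,1)^2)$, $j\in\mathbb Z^2$, and set
$$f_2(y)=\tfrac L4\,\chi_j\operatorname{dist}_\infty(y,\partial\mathbf C_j)^\beta,\qquad y\in\mathbf C_j.$$
The signs $\chi_j=\pm1$ are constant on the classes modulo $(p,0)\mathbb Z$. For every choice of signs, $f_2$ has Hölder constant at most $L/2$, is invariant under translation by $x^*$, vanishes at $0$, and satisfies $|f_2|\le LR^\beta$.

Choose the signs of the classes independently and uniformly. Except for at most $27nR^2$ pixels, every $x\in U$ is at distance greater than $R$ from $\mathbb Zx^*$. For such $x$, the values $f_2(z)$ and $f_2(x+z)$ carry independent signs. As $NR\to\infty$ and $\eta/R\to\infty$,
$$\mathbb E_\chi\Delta_{f_2}^2(x)\ge\frac1m\sum_{z\in V}f_2^2(z)\ge c_1R^{2\beta},$$
where $c_1$ depends only on $\beta$ and $L$.

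Changing the sign of class $i$ changes $\Delta_{f_2}^2(x)$ by at most $CR^{2\beta}\alpha_i$, where $\alpha_i$ is the fraction of $z\in V$ such that $z$ or $x+z$ lies in a cell of this class. We have $\sum_i\alpha_i\le2$. A cell contains at most $4nR^2$ pixels, and a patch meets at most $2+2\eta/h$ cells of one class. Hence $\max_i\alpha_i\le C/k$, where $k=\eta\min(\eta,h)/R^2$. The bounded differences inequality gives
$$\mathbb P_\chi\big(\Delta_{f_2}^2(x)\le c_1R^{2\beta}/2\big)\le e^{-ck}.$$

We have $k/\ln(h/r)\to\infty$. Indeed, $mh^{4\beta}=mb^2(h/r)^{4\beta}$ shows that $l\ge4\beta\ln(h/r)$, while $(\eta/r)^2\asymp mb^2\gg l$ and $\eta h/r^2\gg h/r$. Since $M\le9(h/r)^2b^{-2}$, it follows that $Me^{-ck}\le b^{-2}$. We can therefore fix the signs so that
$$S=\{x\in U:\Delta_{f_2}^2(x)\le c_1R^{2\beta}/2\}\qquad\text{satisfies}\qquad|S|\le CK^2b^{-2}.$$

Take $f=f_1+f_2$. By (29) and the triangle inequality, $\Delta_f^2\ge c_1K^{2\beta}b/8$ outside $S$ when $K$ is large. Lemma 9 then gives $\mathbb E\,w(U\setminus S)\le CK^{-2\beta}$. Fix $K$, independently of $\delta$, so that this is at most $1/8$. With probability at least $3/4$ we have $g|S|\ge w(S)\ge1/2$, and so
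$$g\ge c_2^2b^2,\tag{31}$$
where $c_2>0$ does not depend on $\delta$.

Let $S'=\{x\in U:\|x-x^*\|_\infty\le\delta^{1/(2\beta)}r\}$. This set is disjoint from $D$, and $|S'|\ge\delta^{1/\beta}b^{-2}$. Periodicity and (29) give $\mu\le C\delta b$ on $S'$. Fix $\delta$ so that $\mu\le c_2b/4$ there. Since $\sqrt m\,b\to\infty$, (10) and Markov's inequality show that, with probability tending to one, at least half of the pixels of $S'$ satisfy $\rho(x)\le c_2b/2$. Under (31), each of them has weight $w(x)\ge g-\sqrt g\,\rho(x)\ge g/2$.

Thus, with probability at least $1/2$, we have $w(S')\ge c_2^2\delta^{1/\beta}/4$, and hence
$$w\cdot f\ge\tfrac L8c_2^2\delta^{1/\beta}\sqrt{\delta\Psi_0}-LR^\beta.$$
As $R^{2\beta}=O(b)=o(\Psi_0)$, this contradicts (28). ∎

### 4.3 Proof of Corollary 3

By Theorems 1 and 2, it suffices to evaluate $\Psi$.

(i) We have $\tau\ge b\gg n^{-\beta/(\beta+1)}$. So $\Psi=O(n^{-\beta/(\beta+1)})$ if and only if $1/M$, $1/m$ and $h^{2\beta}$ are all $O(n^{-\beta/(\beta+1)})$. This is the stated condition.

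(ii) Here $m^{-1/2}\asymp n^{-\beta/(2\beta+2)}$ dominates $b$ and $\eta^{2\beta}$. Hence $\Psi\asymp\min\{h^{2\beta},\sqrt{l/m}\}$. If $\alpha\ge1/(4\beta+4)$, then $mh^{4\beta}=O(1)$ and the minimum has order $h^{2\beta}$. Otherwise $mh^{4\beta}$ grows like a positive power of $n$, and the minimum has order $\sqrt{\ln n/m}$.

(iii) Let $\eta_1=(\ln n/n)^{1/(4\beta+2)}$, so that $\sqrt{\ln n/n}=\eta_1^{2\beta+1}$. For $\eta\asymp\eta_1$ we have $\tau=O(\eta_1^{2\beta})$, which gives the upper bound.

Now let $\alpha<1/(4\beta+2)$. Then $h^{2\beta}\gg\eta_1^{2\beta}$, and $l\asymp\ln n$ for $\eta\ge\eta_1$. For such $\eta$,
$$\eta^2\tau\ge c\,\eta\sqrt{\ln n/n}\ge c\,\eta_1^{2\beta+2},$$
where $c$ may depend on $\alpha$. For $\eta\le\eta_1$ we have $\tau\ge c\eta_1^{2\beta}$, because $l/m$ decreases in $m$. In both cases $\Psi_0\ge c\eta_1^{2\beta}$. ∎

### 4.4 Proof of Theorem 4

The assumptions give $M(1/m+h^{4\beta})\to0$. By Lemma 12, uniformly in $f$,
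$$\mathbb E\big((w-u)\cdot Y\big)^2\le2ML^2h^{2\beta}\,\mathbb E\|w-u\|^2+2\,\mathbb E\big((w-u)\cdot\varepsilon\big)^2=o(h^{2\beta}+1/M).$$
The maximal risk of the plain average $u\cdot Y$ is attained at $f(x)=L\|x\|_\infty^\beta$. It equals
$$\Big(\frac LM\sum_{x\in U}\|x\|_\infty^\beta\Big)^2+\frac1M=(1+o(1))\Big(\frac{4L^2h^{2\beta}}{(\beta+2)^2}+\frac1{4nh^2}\Big).$$
The triangle inequality in $L^2$, followed by rescaling by $\sigma$, completes the proof. ∎

### 4.5 Proof of Remark 5

The restricted sets have sizes of order $M$ and $m$. The first bound of Lemma 9 rests on (10)–(12), the bounded case of Lemma 7, and Lemma 8. Their proofs apply to the restricted sets, with only the constants in the counts of lattice points changed.

The count leading to (20) remains valid when $(|f(x)|/4L)^{1/\beta}\ge1/N$. Otherwise $f^2(x)\le Cn^{-\beta}\le C\tau$. Hence $\mathbb E(w\cdot f)^2\le C\Psi_0$ still holds. The weights are now independent of the averaged noise, so $\mathbb EZ^2=\mathbb E\|w\|^2\le C\gamma\le C\Psi$. ∎

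## 5 Conclusion

We have determined the order of the maximal pointwise risk of the Optimal Weights Filter over Hölder classes, for unweighted square patches away from the border. Three consequences stand out.

1. With a tuned window, the filter attains the minimax rate without sample splitting and without a logarithmic factor.
2. This happens exactly when the window radius has order $n^{-1/(2\beta+2)}$ and the patch radius has at least that order. The automatic bandwidth does not replace the choice of the window.
3. For large windows, the best rate of the filter is $(\ln n/n)^{\beta/(2\beta+1)}$, which is faster by a power of $n$ than the rate previously believed to be optimal.
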